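# A Short Proof of the Equilibrium Safety Investment Theorem for AI Supply Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

The safety of a deployed language model depends on investments by both its provider and the firms that adapt it. Tsoy (2026) determined the equilibrium levels of these investments, and their dependence on market parameters, in a game with bargaining over fees and Cournot competition downstream. We give a shorter, self-contained proof of this theorem, including all of its comparative statics. The equilibrium minimizes a sum $F(x)+G(y)$ of two convex functions subject to $1\le y\le x$, and the three thresholds in the theorem correspond to the minimizers of $F$, $G$, and $F+G$. One inequality then gives both investment formulas, with the corner solutions included. The comparative statics need only one logarithmic derivative.

## 1 Introduction

Safety training of a large language model (LLM) is often divided along a supply chain. A provider trains the model once for all of its clients, and each client continues on its own data. These efforts are substitutes, so the safety of the final product depends on how the gains from training are shared.

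Tsoy (2026) models this situation as a sequential game. The main result of that paper, Theorem 5.2, expresses the equilibrium investments through three thresholds and determines how each threshold responds to costs, bargaining power, and competition. The original proof is the only one we know of. It solves a Karush–Kuhn–Tucker (KKT) system for the firms and substitutes the solution into the provider's profit. It then checks that the resulting piecewise function is differentiable at its junction, solves a second KKT system, and differentiates four rational functions to obtain the comparative statics.

**Contributions.** We prove the same theorem, for the same game and both fee types, using two observations.

First, the firms' response never has to be computed. The provider receives a fixed multiple of the surplus that each firm maximizes, so the two investment stages merge into one optimization problem. In suitable coordinates, this problem is an isotonic regression on two points. This removes the piecewise profit function, the junction check, and the case analyses of both KKT systems. It also yields the cumulative level directly. In the original argument, that level requires a further identity between the thresholds (Tsoy, 2026, Appendix A.9).

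Second, competition enters the thresholds through products and ratios of a few elementary quantities. Their dependence on the number of firms is visible without differentiation, and their dependence on substitutability follows from a single computation.

## 2 Related Work

**Safety incentives in AI supply chains.** The model and the theorem are due to Tsoy (2026); only the proof is ours. Laufer et al. (2023, 2025) study bargaining, investment, and safety regulation between a general-purpose developer and domain specialists. Qian et al. (2026) analyze a provider that prices fine-tuning and inference for competing firms. Tsoy and Konstantinov (2023) combine Cournot competition with power-law costs to study data sharing. These works solve different games.

**Order-constrained optimization.** Minimizing a separable convex function over a chain is the generalized isotonic regression problem (Best et al., 2000; Ahuja and Orlin, 2001). Its basic principle goes back to Ayer et al. (1955): if two adjacent minimizers are in the wrong order, pool the variables and minimize the sum. Our argument uses the two-variable case of this principle, which we verify directly with a standard Lagrangian bound. What we add is the reduction of the game to this form.

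**Industrial organization.** The demand system is that of Dixit (1979), and the fees follow the Nash-in-Nash solution (see Collard-Wexler et al., 2019). The idea that a party who invests before bargaining maximizes its share of the later surplus, less its own cost, is familiar from the hold-up literature (Grout, 1984). A U-shaped relation between substitutability and cost-reducing investment appears in the Cournot duopoly of Sacco and Schmutzler (2011).

## 3 Framework

We recall the setting of Tsoy (2026), in which one provider serves $m\ge2$ symmetric firms.

**Objectives.** All participants maximize profit. The provider collects fees and pays for inference and upstream training. A firm collects sales revenue and pays for production, safety accidents, model access, and downstream training.

**Actions.** The game has four stages.

1. The provider selects an investment level $n\ge1$, where $n=1$ means no additional training.
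2. The provider negotiates a fee with each firm. Each pair reaches the Nash bargaining solution given the other agreements, and the provider has bargaining power $\phi\in(0,1]$.
3. Firm $i$ selects an investment level $k_i\ge0$.
4. The firms simultaneously select quantities $q_i\ge0$.

## 4 Game-Theoretic Model

### 4.1 Production-Related Elements

The market has size $M>0$, and the goods have substitutability $\gamma\in(0,1)$. Firm $i$ sells $Mq_i$ units. Consumers have quasilinear quadratic utility and a sufficiently large budget, so prices equal marginal utilities:
$$p_i=1-q_i-\gamma\sum_{j\ne i}q_j .$$

Inference costs the provider $w$ per unit of output. We describe a fee by its markup $\tau_i$ over this cost, which is $t_i-w$ in the original notation. A *token-based* fee is $Mq_i(w+\tau_i)$. A *subscription-based* fee is $Mq_iw+Mq\tau_i$, where the constant $q$, defined in (1), only normalizes the lump sum.

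### 4.2 Safety-Related Elements

Without the LLM, a firm has unit cost $a_0$. With it, the unit cost before fees is $a+b(k_i+n^\rho)^{-\beta}$, where $b,\beta>0$ and $\rho\in(0,1)$. The sum $k_i+n^\rho$ is the *cumulative level* of investment. Training costs the provider $\lambda_p(n-1)$ and firm $i$ the amount $\lambda k_i$, where $\lambda_p,\lambda>0$. We assume $a+w<1$ and write $\delta=a_0-a-w$.

### 4.3 Investment Problems

**First-order game.** The original theorem concerns the game whose payoffs are expanded to first order around the unit cost $a+w$. Put
$$D=2+\gamma(m-1),\quad z=\frac{\gamma}{D},\quad q=\frac{1-a-w}{D},\quad \eta=\frac{2(1-z)}{2-\gamma},\quad A=Mq\eta. \tag{1}$$
Let $B=A$ for token-based fees and $B=Mq$ for subscription-based fees. The constants $q$, $A$, and $B$ equal $q^*$, $A$, and $B$ of Tsoy (2026). Firm $i$'s gain from access and the provider's profit are, respectively (see Appendix A.1),
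$$U(n,k_i)-B\tau_i \qquad\text{and}\qquad Mq\sum_i\tau_i-\lambda_p(n-1), \tag{2}$$
where the sum runs over the firms with access and
$$U(n,k)=A\delta-Ab\,(k+n^\rho)^{-\beta}-\lambda k .$$

**Bargaining and adoption.** Anticipating $k_i$, each pair maximizes
$$\bigl(U(n,k_i)-B\tau_i\bigr)^{1-\phi}\,\tau_i^{\phi}\qquad\text{over}\qquad 0\le B\tau_i\le U(n,k_i). \tag{3}$$
The first factor is omitted when $\phi=1$. If the range is empty, there is no agreement.

As in the original theorem, adoption is assumed to be profitable. That is, some $n$ leads to agreement and gives the provider a non-negative profit, and ties are resolved in favor of adoption.

## 5 Safety Investments

**Equilibrium levels.** Let $\theta=m\phi Mq/B$, and define the thresholds
$$k_m=\Bigl(\frac{\beta bA}{\lambda}\Bigr)^{\frac1{1+\beta}},\qquad n_s=\Bigl(\frac{\rho\lambda\,\theta}{\lambda_p}\Bigr)^{\frac1{1-\rho}},\qquad n_b=\Bigl(\frac{\rho\beta b\,\theta A}{\lambda_p}\Bigr)^{\frac1{1+\rho\beta}}. \tag{4}$$

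**Theorem 5.1** (Tsoy, 2026, Theorem 5.2). *The equilibrium investments are unique. All firms choose the same level $k^*$, and*
$$n^*=\max\bigl(1,\min(n_b,n_s)\bigr),\qquad k^*+(n^*)^\rho=\max\bigl(n_b^\rho,\,k_m,\,1\bigr).$$
*The thresholds depend on the parameters as shown in Table 1.*

**Table 1: Comparative statics.** The symbols $+$, $-$, and $0$ mean strictly increasing, strictly decreasing, and independent. U means strictly decreasing on $(0,\gamma_0)$ and strictly increasing on $(\gamma_0,1)$, where $\gamma_0\in(0,1)$ depends only on $m$.

| | $\phi$ | $\lambda$ | $\lambda_p$ | $b$ | $M$ | $a+w$ | $m$ | $\gamma$ (subscription) | $\gamma$ (token) |
|---|:-:|:-:|:-:|:-:|:-:|:-:|:-:|:-:|:-:|
| $k_m$ | $0$ | $-$ | $0$ | $+$ | $+$ | $-$ | $-$ | U | U |
| $n_s$ | $+$ | $+$ | $-$ | $0$ | $0$ | $0$ | $+$ | $0$ | $-$ |
| $n_b$ | $+$ | $0$ | $-$ | $+$ | $+$ | $-$ | $+$ | U | $-$ |

**Interpretation.** The proof in Appendix A.2 shows that the provider acts as if it chose both the cumulative level $x=k+n^\rho$ and its own contribution $y=n^\rho$. Taken separately, its preferred values are $x=k_m$ and $y=n_s^\rho$. However, the firms cannot invest a negative amount, so $y\le x$. When the preferred values violate this order, they merge into the best common value, $n_b^\rho$. Finally, any level below the baseline $1$ is raised to it.

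## 6 Conclusion

We derived the equilibrium safety investments from a two-point isotonic regression. This view shortens the proof and explains the shape of the answer: the thresholds are two separate optima and one pooled optimum.

**Limitations.** Like the original theorem, the result is exact for the first-order game. We do not bound the distance to equilibria of the game before linearization, and we do not revisit the welfare and regulation propositions of Tsoy (2026).

**Future directions.** With asymmetric firms, the same reduction gives one variable $x_i$ per firm and the constraints $1\le y\le x_i$. Isotonic regression on this star-shaped order may be a convenient starting point for comparative statics in that setting.

## References

R. K. Ahuja and J. B. Orlin. A fast scaling algorithm for minimizing separable convex functions subject to chain constraints. *Operations Research*, 49(5):784–789, 2001.

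M. Ayer, H. D. Brunk, G. M. Ewing, W. T. Reid, and E. Silverman. An empirical distribution function for sampling with incomplete information. *Annals of Mathematical Statistics*, 26:641–647, 1955.

M. J. Best, N. Chakravarti, and V. A. Ubhaya. Minimizing separable convex functions subject to simple chain constraints. *SIAM Journal on Optimization*, 10(3), 2000.

A. Collard-Wexler, G. Gowrisankaran, and R. S. Lee. "Nash-in-Nash" bargaining: A microfoundation for applied work. *Journal of Political Economy*, 127(1), 2019.

A. Dixit. A model of duopoly suggesting a theory of entry barriers. *Bell Journal of Economics*, 10(1), 1979.

P. A. Grout. Investment and wages in the absence of binding contracts: A Nash bargaining approach. *Econometrica*, 52(2), 1984.

B. Laufer, J. Kleinberg, and H. Heidari. Fine-tuning games: Bargaining and adaptation for general-purpose models. arXiv:2308.04399, 2023.

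B. Laufer, J. Kleinberg, and H. Heidari. The backfiring effect of weak AI safety regulation. arXiv:2503.20848, 2025.

S. Qian, A. Mehra, and D. Liu. The economics of AI supply chain regulation. arXiv:2603.12630, 2026.

D. Sacco and A. Schmutzler. Is there a U-shaped relation between competition and investment? *International Journal of Industrial Organization*, 29(1), 2011.

N. Tsoy. Market incentives for AI safety investment. arXiv:2610.21607, 2026.

N. Tsoy and N. Konstantinov. Strategic data sharing between competitors. arXiv:2305.16052, 2023.

## Appendix A: Proofs

### A.1 Derivation of Equation (2)

This standard Cournot calculation recovers the payoffs that define the first-order game. Write firm $i$'s unit cost, including per-unit charges, as $a+w+e_i$. Its profit is strictly concave in $q_i$, and its first-order condition says that its unit margin equals $q_i$. Hence its profit before lump sums and training is $Mq_i^2$, and
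$$(2-\gamma)q_i+\gamma\sum_jq_j=Dq-e_i .$$
Summing over $i$ gives $\sum_jq_j=mq-\sum_je_j/D$. Therefore
$$q_i=q-\frac{e_i-z\sum_je_j}{2-\gamma},$$
which is positive for small $e$. To first order, $Mq_i^2$ thus equals $-Ae_i$ plus terms that do not involve $e_i$.

Without access, $e_i=\delta$. With access, $e_i=b(k_i+n^\rho)^{-\beta}$ before the markup. A token-based markup adds $\tau_i$ to $e_i$ and so costs the firm $A\tau_i$, while a subscription costs it $Mq\tau_i$. Subtracting the training cost gives the firm's gain in (2). The provider's net revenue from firm $i$ is $Mq_i\tau_i$ or $Mq\tau_i$, and these agree to first order in $(e,\tau)$.

### A.2 Proof of Theorem 5.1

**Reduction to one problem.** The function $U(n,\cdot)$ is strictly concave and tends to $-\infty$. Whatever the fees, each firm with access therefore chooses its unique maximizer. Let $S(n)=\max_{k\ge0}U(n,k)$ and
$$V(n)=\theta S(n)-\lambda_p(n-1).$$
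If $S(n)\ge0$, the weighted AM–GM inequality shows that (3) is maximized exactly at $B\tau_i=\phi S(n)$, so the provider earns $V(n)$. If $S(n)<0$, the provider earns at most $0$ and $V(n)<0$. By the adoption assumption, such an $n$ is neither chosen nor a maximizer of $V$.

Since $\theta>0$, the equilibrium pairs $(n^*,k^*)$ are thus exactly the joint maximizers of $\theta U(n,k)-\lambda_pn$ over $n\ge1$ and $k\ge0$. With $x=k+n^\rho$ and $y=n^\rho$, this problem becomes
$$\min_{1\le y\le x}F(x)+G(y),\qquad F(x)=\theta\bigl(Abx^{-\beta}+\lambda x\bigr),\quad G(y)=\lambda_py^{1/\rho}-\theta\lambda y. \tag{5}$$

**Investment levels.** The derivatives
$$F'(x)=\theta\lambda-\theta\beta Ab\,x^{-1-\beta},\qquad G'(y)=\frac{\lambda_p}{\rho}\,y^{(1-\rho)/\rho}-\theta\lambda$$
are strictly increasing on $(0,\infty)$. By (4), the functions $F'$, $G'$, and $F'+G'$ vanish at $f=k_m$, $g=n_s^\rho$, and $h=n_b^\rho$, respectively. Put $\mu=\max(0,F'(h))$. Increasing functions commute with $\max$ and $\min$, so
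$$F'(\max(f,h))=\mu,\qquad G'(\min(g,h))=-\mu .$$
The strictly convex functions $F(x)-\mu x$ and $G(y)+\mu y$ therefore have the unique minimizers
$$x^*=\max(1,f,h),\qquad y^*=\max(1,\min(g,h))$$
on $[1,\infty)$. This pair is feasible because $y^*\le\max(1,h)\le x^*$. Moreover, $\mu(x^*-y^*)=0$, because $\mu>0$ forces $f<h<g$. For every other feasible pair $(x,y)$,
$$F(x)+G(y)\ \ge\ \bigl(F(x)-\mu x\bigr)+\bigl(G(y)+\mu y\bigr)\ >\ F(x^*)+G(y^*).$$
So $(x^*,y^*)$ is the unique solution of (5), which gives both formulas of the theorem.

**Monotonicity properties.** By (4), the thresholds $k_m$, $n_s$, and $n_b$ depend on $M$, $a+w$, $m$, and $\gamma$ only through $A$, $\theta$, and $\theta A$, respectively, and they increase in these quantities. In terms of the total output $Q=mMq$,
$$\begin{aligned}
&\text{subscription:} && \theta=\phi m, && \theta A=\phi mA=\phi Q\eta,\\
&\text{token:} && \theta=\phi m/\eta=\phi Q/A, && \theta A=\phi Q.
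\end{aligned} \tag{6}$$
Here $\eta$ depends only on $(m,\gamma)$, while $A$ and $Q$ are $M(1-a-w)$ times positive functions of $(m,\gamma)$. The first six columns of Table 1 can now be read off from (4) and (6).

*Dependence on $m$.* As $m$ grows, $z$ decreases within $(0,\tfrac12)$. Hence $\eta$ increases,
$$Q=\frac{M(1-a-w)}{\gamma+(2-\gamma)/m}\ \text{ increases, and }\ A=\frac{2M(1-a-w)}{\gamma(2-\gamma)}\,z(1-z)\ \text{ decreases.}$$
By (6), $\theta$ and $\theta A$ increase under both fee types. This proves the column for $m$.

*Dependence on $\gamma$.* As $\gamma$ runs from $0$ to $1$, both $D$ and $z=1/(m-1+2/\gamma)$ increase. So $Q$ decreases, and $r=(2-\gamma)(1-z)$ decreases strictly from $2$ to $m/(m+1)<1$. Since $\eta=2(D-\gamma)/\bigl((2-\gamma)D\bigr)$,
$$\partial_\gamma\log\eta=\frac{m-2}{D-\gamma}+\frac1{2-\gamma}-\frac{m-1}{D}=\frac{m-1}{D}\Bigl(\frac2r-1\Bigr)>0 .$$
As $A$ is proportional to $\eta/D$, subtracting $(m-1)/D$ gives
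$$\partial_\gamma\log A=\frac{m-1}{D}\Bigl(\frac2r-2\Bigr).$$
This changes sign exactly once, from negative to positive, at the point $\gamma_0$ where $r=1$. Thus $Q$ decreases, $\eta$ increases, and $A$ is U-shaped. Substituting into (6) proves the last two columns. $\qquad\blacksquare$
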